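\documentclass[aps,pra,onecolumn,nofootinbib,10pt]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,bbm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cl}{\mathrm{Cl}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbbm{1}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\kk}[1]{|#1\rangle\!\rangle}
\newcommand{\bb}[1]{\langle\!\langle #1|}

\begin{document}
\title{Double Transitivity Explains the Variance in Thrifty Shadow Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Chen and Zhu determined the variance caused by reusing random Clifford circuits
in shadow estimation and tied it to the stabilizer 2-R\'enyi entropy. Their
proof rests on the representation theory of four copies of the Clifford group.
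Here we prove their theorem in about one page, with the same constants and for
every number of qubits. Two copies of the Clifford group permute the symmetric
Bell states doubly transitively, so the variance is that of sampling without
replacement. The only input about the group is its list of generators. The same
approach gives a short proof of their theorems on circuits with $T$ gates and
lowers the constant in the error term from 6 to the optimal value 4.
\end{abstract}

\maketitle

\emph{Introduction.}---Shadow estimation predicts expectation values from
measurements in random bases \cite{HKP}. Its thrifty variant runs each random
circuit many times, at the price of a variance term that repetition cannot
suppress \cite{HW,ZL}. The main theorem of Chen and Zhu \cite{CZ} evaluates this
term exactly for the Clifford group. In fidelity estimation, it decays
exponentially with the stabilizer 2-R\'enyi entropy \cite{SRE} of the target.
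Their analysis has since been applied to common randomized measurements
\cite{Yang} and distributed inner product estimation \cite{Zheng}.

The formula is short, but its derivation is not. Reference~\cite{CZ} starts from
the irreducible decomposition of the fourth tensor power of the Clifford group
\cite{ZKGG}, computes a moment operator block by block, and expands the result
in the 30 operators that span the commutant \cite{GNW}. A more elementary route
is available from work on shallow shadows \cite{Bertoni,CK}. Cho and Kim
\cite{CK} write the variance for any ensemble of Clifford circuits as a sum over
pairs of Pauli operators, weighted by the probability that both are
diagonalized. To reach the theorem from there, one needs this probability for
equal, commuting, and anticommuting pairs, a symplectic Fourier transform to sum
over the commuting pairs, and a further estimate for the upper bound. That
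expression does not cover non-Clifford gates.

In this work we use the Bell basis of two copies, in which there is only one
kind of pair. The variance is then given by the textbook formula for sampling
without replacement \cite{Cochran}. It comes out as a sum of squares, from which
the exact expression, the upper bounds, and the entropy are read off. This
proves Theorem~3 of Ref.~\cite{CZ} and its form for fidelity estimation,
Theorem~4. In addition, one more orbit count yields Theorems~5--7 of that paper,
on circuits with $T$ gates, in a stronger form.

The group theory we use is not new. The doubly transitive action is the
classical action of $\mathrm{Sp}(2n,2)$ on quadratic forms \cite{DM}. Zhu,
Kueng, Grassl, and Gross noted the closely related monomial action on four
copies in Appendix~B.1 of Ref.~\cite{ZKGG} and suggested that it might lead to
more explicit derivations. Two-copy Bell measurements are standard in stabilizer
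learning and testing \cite{Montanaro,GNW}, and the Clifford action on Bell
states is also studied in Ref.~\cite{GKT}. For $T$ gates we borrow the splitting
into commuting and anticommuting sectors from Ref.~\cite{HWW}. Our contribution
is the reduction of the variance to a sampling problem and the proofs that
follow from it.

\emph{Setup.}---Let $\rho$ be a state and $O$ a traceless Hermitian operator on
$n\geq1$ qubits, and let $d=2^n$. A unitary $U$ is drawn from an ensemble $\cU$,
and $U\rho U^\dag$ is measured in the computational basis. Every circuit in this
paper begins with a uniformly random element of the Clifford group $\Cl_n$, so
the shadow estimator of $\tr(O\rho)$ for outcome $b$ is
$(d+1)\langle b|UOU^\dag|b\rangle$ \cite{HKP}. Its mean for a given $U$ is
\begin{equation}\label{eq:f}
f(U)=(d+1)\sum_b\langle b|UOU^\dag|b\rangle\langle b|U\rho U^\dag|b\rangle .
\end{equation}
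If $V$ is the single-shot variance, then the average of $R$ shots with the same
circuit has variance $V/R+(R-1)V_*/R$ \cite{HW,ZL}, where
\begin{equation}
V_*(O,\rho):=\Var_{U\sim\cU}f(U)=\E f(U)^2-[\tr(O\rho)]^2 .
\end{equation}
This is the quantity studied in Ref.~\cite{CZ}, whose notation we keep. In
particular, $V_*(O)=\max_\rho V_*(O,\rho)$, and $\phi$ stands for
$|\phi\rangle\langle\phi|$.

The letters $P,Q$ denote Pauli operators in $\{I,X,Y,Z\}^{\otimes n}$. We regard
the functions
\begin{equation}
\Xi_O(P)=\tr(OP),\qquad \Xi_{\rho,O}(P)=\tr(\rho P)\tr(OP),\qquad
\tilde\Xi_{\rho,O}(P)=\tr(\rho POP)
\end{equation}
as vectors indexed by $P$. Orthogonality of the Pauli operators gives
$\|\Xi_O\|_2^2=d\|O\|_2^2$. Since $|\Xi_\rho(P)|\leq1$, it also gives
$\|\Xi_\rho\|_4^4\leq\|\Xi_\rho\|_2^2\leq d$. The stabilizer 2-R\'enyi entropy of
a pure state is $M_2(\phi)=-\log_2(\|\Xi_\phi\|_4^4/d)\geq0$.

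\emph{Connection with the Bell basis.}---For a $d\times d$ matrix $M$, let
$\kk{M}=d^{-1/2}\sum_{a,b}M_{ab}|a\rangle\otimes|b\rangle$. Then
\begin{equation}\label{eq:vec}
(U\otimes U)\kk{M}=\kk{UMU^\top},\qquad \mathrm{SWAP}\kk{M}=\kk{M^\top}.
\end{equation}
The $d^2$ vectors $\kk{P}$ form the Bell basis. Let $\cS$ be the set of
symmetric Pauli operators, that is, those with an even number of factors $Y$.
The corresponding Bell vectors form a basis of the symmetric subspace, which has
projector $\Pi=(\one+\mathrm{SWAP})/2$ and dimension $N=|\cS|=d(d+1)/2$.

\begin{lemma}\label{lem:transitive}
The unitaries $U\otimes U$ with $U\in\Cl_n$ permute the vectors $\kk{P}$ with
$P\in\cS$ up to phases. The resulting action on $\cS$ is doubly transitive, that
is, transitive on ordered pairs of distinct elements.
\end{lemma}

For an operator $A$ on two copies, write $A^U=U^{\otimes2}AU^{\dag\otimes2}$ and
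$A_P=\bb{P}A\kk{P}$. If $A$ is Hermitian, define the mean and the total squared
deviation of its diagonal entries on $\cS$,
\begin{equation}\label{eq:v}
\bar A:=\frac1N\sum_{P\in\cS}A_P=\frac{\tr(\Pi A)}{N},\qquad
v(A):=\sum_{P\in\cS}(A_P-\bar A)^2=\sum_{P\in\cS}A_P^2-N\bar A^2 .
\end{equation}
A Clifford circuit selects $d$ of the $N$ numbers $(O\otimes\rho)_P$, and $f(U)$
is $d+1$ times their sum. By Lemma~\ref{lem:transitive}, all pairs are equally
likely to be selected. This leads to the following formula.

\begin{proposition}\label{pro:Bell}
Suppose $\cU=\Cl_n$. Then
\begin{equation}\label{eq:Bell}
V_*(O,\rho)=\mu\,v(O\otimes\rho),\qquad
\mu:=\frac{2d(d+1)}{d+2}=\frac{d(d^2-1)}{N-1}.
\end{equation}
\end{proposition}
Both statements are proved in Appendix~\ref{app:Bell}.

\emph{Variance for the Clifford group.}---Define
\begin{equation}
V_\triangle(O,\rho):=\frac{d+1}{d(d+2)}
\left(\|\Xi_{\rho,O}\|_2^2+\tilde\Xi_{\rho,O}\cdot\Xi_{\rho,O}\right).
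\end{equation}

\begin{theorem}[Theorem 3 of Ref.~\cite{CZ}]\label{thm:Cl}
Suppose $\cU=\Cl_n$. Then, for every state $\rho$ and traceless Hermitian $O$,
\begin{equation}\label{eq:Cl}
V_*(O,\rho)=V_\triangle(O,\rho)-\frac{[\tr(O\rho)]^2}{d+2}
\leq V_\triangle(O,\rho)
\leq\frac{2(d+1)}{d(d+2)}\|\Xi_{\rho,O}\|_2^2
\leq\frac{2(d+1)}{d+2}\|O\|_2^2 .
\end{equation}
\end{theorem}

\begin{theorem}[Theorem 4 of Ref.~\cite{CZ}]\label{thm:F}
Suppose $\cU=\Cl_n$, $\phi$ is a pure state, and $O=\phi-\one/d$. Then
\begin{align}
V_*(O)&<\frac{2^{1-M_2(\phi)/2}(d+1)}{d+2},\label{eq:Fmax}\\
V_*(O,\phi)&=\frac{2^{1-M_2(\phi)}(d+1)-4}{d+2}<2^{1-M_2(\phi)}.\label{eq:Fexact}
\end{align}
\end{theorem}

The two theorems follow from Proposition~\ref{pro:Bell} and Parseval's identity,
as shown in Appendix~\ref{app:Cl}. Each term has a plain meaning. Up to the
factor $\mu$, the function $V_\triangle$ is the sum of $(O\otimes\rho)_P^2$ over
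the symmetric Bell states, and the next bound in Eq.~\eqref{eq:Cl} is the same
sum over all Bell states. The variance in Eq.~\eqref{eq:Fexact} is $\mu$ times
the amount by which the collision probability of a Bell measurement on
$\phi\otimes\phi$ exceeds the uniform value $1/N$.

\emph{Variance for circuits with $T$ gates.}---Let
$T=\operatorname{diag}(1,e^{i\pi/4})$ and let $H$ be the Hadamard gate. For
$0\leq k\leq n$, put $\hat T=I^{\otimes(n-k)}\otimes T^{\otimes k}$ and
$\hat H=I^{\otimes(n-k)}\otimes H^{\otimes k}$. Reference~\cite{CZ} considers the
ensembles
\begin{equation}
\mathbb U_{k,l}:\ U=C_l\hat TC_{l-1}\cdots\hat TC_0\quad(l\geq0),\qquad\qquad
\tilde{\mathbb U}_k:\ U=\hat H\hat TC_0,
\end{equation}
where the $C_i$ are independent uniformly random Clifford unitaries. Let $m$ be
the number of $T$ gates, so that $m=kl$ and $m=k$, respectively. Let
$\gamma=3/4$ and define
\begin{equation}
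p:=\frac{d^2\gamma^k+2^{-k}d-2}{d^2+d-2},\qquad
w:=\begin{cases}
p^l&\text{for }\mathbb U_{k,l},\\[2pt]
\dfrac{(d+1)\gamma^k-2}{d-1}&\text{for }\tilde{\mathbb U}_k.
\end{cases}
\end{equation}
Denote by $V_\Cl(O,\rho)$ the value of $V_*(O,\rho)$ for the Clifford group.

\begin{theorem}\label{thm:T}
Suppose $\cU=\mathbb U_{k,l}$ or $\cU=\tilde{\mathbb U}_k$. Then
\begin{gather}
0\leq V_*(O,\rho)-wV_\Cl(O,\rho)\leq\frac{4(1-w)}{d}\|O\|_2^2,\label{eq:T}\\
0\leq w\leq\gamma^m\leq w+\frac{2(1-w)}{d+1}.\label{eq:w}
\end{gather}
\end{theorem}

\begin{corollary}\label{cor:T}
Suppose $\cU=\mathbb U_{k,l}$ or $\cU=\tilde{\mathbb U}_k$. Then
\begin{equation}\label{eq:four}
\left|V_*(O,\rho)-\gamma^mV_\triangle(O,\rho)\right|\leq\frac4d\|O\|_2^2 .
\end{equation}
If $O=\phi-\one/d$ for a pure state $\phi$, then
\begin{equation}\label{eq:TF}
V_*(O)\leq2^{1-M_2(\phi)/2}\gamma^m+\frac4d,\qquad
-\frac6d<V_*(O,\phi)-2^{1-M_2(\phi)}\gamma^m<\frac4d .
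\end{equation}
\end{corollary}

The proofs are in Appendix~\ref{app:T}. Corollary~\ref{cor:T} contains
Theorems~5--7 of Ref.~\cite{CZ}, which have 6 in place of 4 in
Eq.~\eqref{eq:four} and in the bound on $V_*(O)$. The decay rate $3/4$ goes back
to Refs.~\cite{Chaos,HW}. In the Bell basis it arises because $T\otimes T$ fixes
two of the four Bell states and splits the other two evenly, so that the mean
collision probability is $(1+1+\frac12+\frac12)/4$.

No smaller universal constant is possible in Eq.~\eqref{eq:four}. Take
$\rho=\phi$ and $O=\phi-\one/d$ with $\phi$ Haar random. The mean of $f(U)^2$
over $\phi$ does not depend on $U$, so the mean of $V_*(O,\phi)$ is the same for
all our ensembles. By Eq.~\eqref{eq:Fexact} and the known average
$\E\,2^{-M_2(\phi)}=4/(d+3)$ \cite{ZKGG}, it equals
$4d\|O\|_2^2/[(d+2)(d+3)]$, in agreement with Proposition~5 of Ref.~\cite{CZ}.
Now take $\cU=\mathbb U_{1,l}$, let $l\to\infty$, and then let $d\to\infty$.

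\emph{Summary.}---On two copies, a random Clifford basis is a sample of $d$
symmetric Bell states in which all pairs are equally likely. This fact and
Parseval's identity prove the variance formula of Chen and Zhu and its relation
to the stabilizer 2-R\'enyi entropy. A layer of $T$ gates moves weight off the
diagonal of the Bell basis, where it contributes at most $4\|O\|_2^2/d$ to the
variance.

\appendix
\bigskip

Appendices~\ref{app:Bell} and \ref{app:Cl} contain the entire proof of
Theorems~\ref{thm:Cl} and \ref{thm:F}. Appendix~\ref{app:T} is needed only for
circuits with $T$ gates. We use one external fact: up to phases, $\Cl_n$ is
generated by the gates $H$, $S=\operatorname{diag}(1,i)$, and CNOT
\cite{Gottesman}. We write $Z_j$ for $Z$ acting on qubit $j$.

\section{Proofs of Lemma~\ref{lem:transitive} and Proposition~\ref{pro:Bell}}
\label{app:Bell}

\begin{proof}[Proof of Lemma~\ref{lem:transitive}]
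By Eq.~\eqref{eq:vec}, the action is
\begin{equation}\label{eq:action}
P\mapsto UPU^\top=(UPU^\dag)(UU^\top).
\end{equation}
It preserves symmetric matrices. It also preserves Pauli operators up to phases,
because $UU^\top=\one$ for $H$ and CNOT, while $SS^\top=Z$.

The gates $H$ and CNOT fix $\one$, and they take any other $P\in\cS$ to $Z_1$ in
three steps. First remove the factors $Y$ in pairs with CNOT
($Y\otimes Y\mapsto-X\otimes Z$). Then turn each $X$ into $Z$ with $H$. Finally
reach $Z_1$ with CNOT ($Z\otimes Z\leftrightarrow I\otimes Z$). So the stabilizer
of $\one$ is transitive on the rest of $\cS$. Since $S$ on the first qubit takes
$\one$ to $Z_1$, the action is doubly transitive.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pro:Bell}]
We have
\begin{equation}\label{eq:D}
D:=\sum_b|bb\rangle\langle bb|=\sum_{P\in\{I,Z\}^{\otimes n}}\kk{P}\bb{P},
\end{equation}
because both sides project onto the vectors $\kk{M}$ with $M$ diagonal. With
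$A=O\otimes\rho$, Eq.~\eqref{eq:f} therefore becomes
\begin{equation}\label{eq:sample}
f(U)=(d+1)\tr(DA^U)=(d+1)\sum_{P\in L}A_P,
\end{equation}
where $L\subset\cS$ is the image of $\{I,Z\}^{\otimes n}$ under $U^\dag$. The
random set $L$ has $d$ elements. By Lemma~\ref{lem:transitive}, it contains a
given element with probability $d/N$ and a given pair with probability
$d(d-1)/[N(N-1)]$. In particular, $\E f=(d+1)d\bar A=2\tr(\Pi A)=\tr(O\rho)$.
The numbers $y_P=A_P-\bar A$ sum to zero over $\cS$, so
$\sum_{P\neq Q}y_Py_Q=-\sum_Py_P^2=-v(A)$. Hence
\begin{equation}
V_*(O,\rho)=(d+1)^2\,\E\Bigl(\sum_{P\in L}y_P\Bigr)^2
=(d+1)^2\left[\frac dN-\frac{d(d-1)}{N(N-1)}\right]v(A)=\mu\,v(A),
\end{equation}
where we used $d/N=2/(d+1)$ and $(d-1)/(N-1)=2/(d+2)$.
\end{proof}

\section{Proofs of Theorems~\ref{thm:Cl} and \ref{thm:F}}\label{app:Cl}

\begin{proof}[Proof of Theorem~\ref{thm:Cl}]
Since $QPQ^\top=\pm P$, the $d^2$ operators $Q\otimes Q/d$ are diagonal in the
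Bell basis. They and the Bell projectors are thus two orthonormal Hermitian
bases of the same space. For any operators $A,B$ on two copies, Parseval's
identity gives
\begin{equation}
\sum_PA_PB_P=\frac1{d^2}\sum_Q\tr[A(Q\otimes Q)]\tr[B(Q\otimes Q)].
\end{equation}
Let $A=O\otimes\rho$. Then $\tr[A(Q\otimes Q)]=\Xi_{\rho,O}(Q)$ and
$\tr[\mathrm{SWAP}\,A(Q\otimes Q)]=\tilde\Xi_{\rho,O}(Q)$. The choices $B=A$ and
$B=\Pi A$ yield
\begin{equation}\label{eq:Parseval}
\sum_PA_P^2=\frac{\|\Xi_{\rho,O}\|_2^2}{d^2},\qquad
\sum_{P\in\cS}A_P^2
=\frac{\|\Xi_{\rho,O}\|_2^2+\tilde\Xi_{\rho,O}\cdot\Xi_{\rho,O}}{2d^2}
=\frac{V_\triangle(O,\rho)}{\mu}.
\end{equation}
Moreover, $\tr(\Pi A)=\tr(O\rho)/2$ gives $\mu N\bar A^2=[\tr(O\rho)]^2/(d+2)$.
The equality in Eq.~\eqref{eq:Cl}, and with it the first inequality, now follows
from Eqs.~\eqref{eq:v} and \eqref{eq:Bell}. The second inequality says that
$\sum_{P\in\cS}A_P^2\leq\sum_PA_P^2$. The third holds because
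$\|\Xi_{\rho,O}\|_2^2\leq\|\Xi_O\|_2^2=d\|O\|_2^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:F}]
The vector $\Xi_O$ agrees with $\Xi_\phi$ except at $P=\one$, where it vanishes.
For every $\rho$, the Cauchy--Schwarz inequality gives
\begin{equation}
\|\Xi_{\rho,O}\|_2^2\leq\|\Xi_\rho\|_4^2\|\Xi_\phi\|_4^2-1
\leq2^{-M_2(\phi)/2}d-1 .
\end{equation}
Together with Theorem~\ref{thm:Cl}, this proves Eq.~\eqref{eq:Fmax}.

Bell states are maximally entangled, so $(\one\otimes\phi)_P=1/d$ for all $P$.
A constant shift does not change $v$, hence
$v(O\otimes\phi)=v(\phi\otimes\phi)$. The numbers $(\phi\otimes\phi)_P$ sum to 1
and vanish outside $\cS$. By the first identity in Eq.~\eqref{eq:Parseval},
which does not need tracelessness, their squares sum to
$\|\Xi_\phi\|_4^4/d^2=2^{-M_2(\phi)}/d$ (a formula familiar from Bell difference
sampling \cite{GNW}). Therefore
\begin{equation}
V_*(O,\phi)=\mu\left(\frac{2^{-M_2(\phi)}}{d}-\frac1N\right)
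=\frac{2^{1-M_2(\phi)}(d+1)-4}{d+2},
\end{equation}
which proves Eq.~\eqref{eq:Fexact}.
\end{proof}

\section{Proofs of Theorem~\ref{thm:T} and Corollary~\ref{cor:T}}\label{app:T}

\subsection{Two auxiliary lemmas}

A $T$ gate does not permute the Bell states, so we must also follow off-diagonal
entries. Define an orthogonal involution $\Gamma$ on Hermitian two-copy
operators by $\Gamma(P\otimes Q)=\pm P\otimes Q$, according as $P$ and $Q$
commute or anticommute. It commutes with $A\mapsto A^U$ for $U\in\Cl_n$, and it
factorizes over the $n$ pairs of corresponding qubits. Call its eigenvectors
\emph{even} or \emph{odd} according to the sign. Bell-diagonal operators are
even, being combinations of the $Q\otimes Q$. On a single pair of qubits,
\begin{equation}
\kk{I}\bb{Z}+\kk{Z}\bb{I}=\tfrac12(Z\otimes I+I\otimes Z),\qquad
i\kk{I}\bb{Z}-i\kk{Z}\bb{I}=\tfrac12(X\otimes Y+Y\otimes X).
\end{equation}
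So the real plane $\{z\kk{P}\bb{Q}+\bar z\kk{Q}\bb{P}:z\in\mathbb C\}$ is the sum
of an even line and an odd line when $(P,Q)=(\one,Z_1)$. By
Lemma~\ref{lem:transitive}, the same is true for all distinct $P,Q\in\cS$.

Let $\cW$ be the real space, of dimension $N^2$, of Hermitian operators
supported in the symmetric subspace. It has the Clifford-invariant orthogonal
decomposition
\begin{equation}\label{eq:split}
\cW=\mathbb R\Pi\oplus\cW_0\oplus\cW_-\oplus\cW_{\rm loc}\oplus\cW_+ .
\end{equation}
Here $\cW_0$ consists of the traceless Bell-diagonal elements, $\cW_-$ of the
odd elements, and $\cW_{\rm loc}$ of the operators $\Pi(M\otimes\one)\Pi$ with
$M$ traceless and Hermitian. The space $\cW_+$ is the orthogonal complement of
the other four. The space $\cW_{\rm loc}$ is orthogonal to the first three
summands because $M\otimes\one$ is even and has zero expectation in every
maximally entangled state. Its dimension is $d^2-1$, since the expectations in
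the states $\psi\otimes\psi$ determine $M$. Thus $\dim\cW_0=N-1$, and the
dimensions of $\cW_\pm$ are
\begin{equation}\label{eq:K}
K_-=\binom N2=\frac{(d^2-1)d(d+2)}8,\qquad
K_+=K_--(d^2-1)=\frac{(d^2-1)(d-2)(d+4)}8 .
\end{equation}
Let $\pi_i$ be the orthogonal projection onto the summand with label $i$. Note
that $\|\pi_0A\|_2^2=v(A)$. When $n=1$, the space $\cW_+$ is zero, and fractions
with denominator $K_+$ are read as zero.

\begin{lemma}\label{lem:var}
Suppose $A$ is a Hermitian two-copy operator, $B\in\cW$ is orthogonal to
$\cW_{\rm loc}$, and $C$ is a uniformly random Clifford unitary. Then
$\E\tr(BA^C)=\bar A\tr B$ and
\begin{equation}\label{eq:var}
\Var\tr(BA^C)=\frac{v(A)v(B)}{N-1}
+\sum_{s=\pm}\frac{\|\pi_sA\|_2^2\,\|\pi_sB\|_2^2}{K_s}.
\end{equation}
\end{lemma}

\begin{proof}
We may replace $A$ by $\Pi A\Pi$. Conjugation by $Q\otimes Q$ multiplies
$\kk{P_1}\bb{P_2}$ by $\pm1$, according as $Q$ commutes or anticommutes with
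$P_1P_2$. So $\E A^C$ is Bell diagonal, and it equals $\bar A\Pi$ by
transitivity. This gives the mean.

Let $g$ be a Clifford-invariant bilinear form on $\cW$, extended complex
bilinearly. By the same sign rule, its value on
$(\kk{P_1}\bb{P_2},\kk{P_3}\bb{P_4})$ vanishes unless
$P_1P_2P_3P_4\propto\one$. The action \eqref{eq:action} preserves this
condition, and the value on one quadruple determines the values on its orbit.
We count the orbits of such quadruples. Those with a repeated entry have one of
the patterns $PPPP$, $PPQQ$, $PQPQ$, $PQQP$, and each pattern is one orbit by
Lemma~\ref{lem:transitive}. If the entries are distinct, which requires
$n\geq2$, move $(P_1,P_2)$ to $(\one,Z_1)$. Then $P_4\propto Z_1P_3$, and both
are symmetric, so $\{P_3,P_4\}=\{I\otimes P,Z\otimes P\}$ for a symmetric
$P\neq\one$ on the other $n-1$ qubits. As in the proof of
Lemma~\ref{lem:transitive}, gates $H$ and CNOT on those qubits turn this set
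into $\{Z_2,Z_1Z_2\}$. A CNOT exchanges these two elements and fixes $\one$ and
$Z_1$. So distinct entries give just one more orbit.

The invariant forms therefore make up a space of dimension at most five, or four
when $n=1$. The nonzero summands in Eq.~\eqref{eq:split} supply that many
independent invariant forms $\tr[(\pi_iA)(\pi_iA')]$, which must be a basis.
Consequently $\E[\tr(BA^C)]^2=\sum_ic_i\|\pi_iA\|_2^2$, with $c_i$ independent of
$A$. Summing over $A$ in an orthonormal basis of the $i$th summand shows that
$c_i$ is $\|\pi_iB\|_2^2$ divided by the dimension of that summand. The summand
$\mathbb R\Pi$ contributes the squared mean, and $\cW_{\rm loc}$ contributes
nothing.
\end{proof}

For $P\in\cS$, let $E_P\in\cW$ be the projector onto
$\hat T^{\dag\otimes2}\kk{P}$. Let $j(P)$ be the number of factors $I$ or $Z$
among the last $k$ factors of $P$.

\begin{lemma}\label{lem:T}
Suppose $L\subset\cS$ is a singleton or the set
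$\{I,Z\}^{\otimes(n-k)}\otimes\{I,X\}^{\otimes k}$. Let $A=O\otimes\rho$,
$B=\sum_{P\in L}E_P$, and $q=\sum_{P\in L}2^{-j(P)}$. Then $v(B)=q-|L|^2/N$ and
\begin{equation}\label{eq:lemT}
0\leq\Var\tr(BA^C)-\frac{v(A)v(B)}{N-1}
\leq\frac{4(|L|-q)}{d^2(d^2-1)}\|O\|_2^2 .
\end{equation}
\end{lemma}

\begin{proof}
The gate $T^\dag\otimes T^\dag$ fixes $\kk{X}$ and $\kk{Y}$ up to a phase. It
takes the projectors onto $\kk{I}$ and $\kk{Z}$ to
\begin{equation}
\tfrac12\bigl(\kk{I}\bb{I}+\kk{Z}\bb{Z}\bigr)\mp\tfrac14(X\otimes Y+Y\otimes X),
\end{equation}
in which the diagonal term and the odd term both have squared norm $1/2$. Hence
the Bell-diagonal part of $E_P$ has squared norm $2^{-j(P)}$. If $j(P)=0$, there
is no other part. Otherwise $\tr[E_P\Gamma(E_P)]=0$, because this trace is a
product over pairs of qubits with a vanishing factor. Since $E_P$ is maximally
entangled, it is orthogonal to $\cW_{\rm loc}$. For $j(P)\geq1$ we thus have
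\begin{equation}
\|\pi_-E_P\|_2^2=\frac12,\qquad
\|\pi_+E_P\|_2^2=\frac12-2^{-j(P)}\leq\frac{d-2}{2d}.
\end{equation}
The operator $E_P$ involves only the Bell states obtained from $P$ by exchanging
$I$ and $Z$ on some of the last $k$ qubits. These blocks are disjoint for
different $P\in L$, and the diagonal, odd, and even parts of $E_P$ stay in its
block. So the squared norms add. This gives the value of $v(B)$, and the numbers
$b_\pm=\|\pi_\pm B\|_2^2$ satisfy
\begin{equation}\label{eq:b}
b_++b_-=|L|-q,\qquad b_+\leq\frac{d-2}{d}\,b_-\leq\frac{K_+}{K_-}\,b_- .
\end{equation}

Next, let $a_\pm=\|\pi_\pm A\|_2^2$. Then $a_++a_-\leq\|A\|_2^2\leq\|O\|_2^2$.
Moreover, $a_-$ is at most the squared norm of the odd part of $A$, so
\begin{equation}
a_-\leq\frac1{d^2}\sum_{PQ=-QP}\Xi_O(P)^2\,\Xi_\rho(Q)^2
=\frac1{2d}\sum_P\Xi_O(P)^2\left[\tr(\rho^2)-\tr(\rho P\rho P)\right]
\leq\frac12\|O\|_2^2,
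\end{equation}
where we used $\tr(\rho P\rho P)\geq0$. Put $c_\pm=b_\pm/K_\pm$, so that
$c_+\leq c_-$ by Eq.~\eqref{eq:b}. By Lemma~\ref{lem:var}, the difference in
Eq.~\eqref{eq:lemT} equals $c_+a_++c_-a_-\geq0$, and
\begin{equation}
c_+a_++c_-a_-=c_+(a_++a_-)+(c_--c_+)a_-
\leq\frac{c_++c_-}2\|O\|_2^2\leq\frac{b_++b_-}{K_++K_-}\|O\|_2^2 .
\end{equation}
The last step holds because $(K_--K_+)(c_--c_+)\geq0$. Finally,
$K_++K_-\geq d^2(d^2-1)/4$ by Eq.~\eqref{eq:K}.
\end{proof}

\subsection{Main proofs}

\begin{proof}[Proof of Theorem~\ref{thm:T}]
Let $A=O\otimes\rho$, and first suppose $\cU=\tilde{\mathbb U}_k$. By
Eq.~\eqref{eq:D}, $f(U)=(d+1)\tr(BA^{C_0})$, where $B$ is the operator in
Lemma~\ref{lem:T} for the second choice of $L$. Here $|L|=d$ and
$q=2^{n-k}(3/2)^k=d\gamma^k$, so
\begin{equation}
v(B)=w\,\frac{d(d-1)}{d+1},\qquad |L|-q=(1-w)\,\frac{d(d-1)}{d+1}.
\end{equation}
Multiplying Eq.~\eqref{eq:lemT} by $(d+1)^2$ and using Eq.~\eqref{eq:Bell} gives
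Eq.~\eqref{eq:T}. Equation~\eqref{eq:w} holds because $v(B)\geq0$, $q\leq d$, and
$\gamma^k=w+2(1-w)/(d+1)$.

Now suppose $\cU=\mathbb U_{k,l}$. The indicator of $\cS$ is
$[1+(-1)^{n_Y}]/2$, where $n_Y$ counts the factors $Y$. Summing qubit by qubit
gives
\begin{equation}
\sum_{P\in\cS}2^{-j(P)}=\frac{4^{n-k}3^k+2^{n-k}}2=1+(N-1)p .
\end{equation}
The entry $(A^{\hat TC})_P=\tr(E_PA^C)$ has expectation $\bar A$ by
Lemma~\ref{lem:var}, and $\bar A$ is unchanged by $A\mapsto A^U$ for any unitary
$U$. Hence $\E\,v(A^{\hat TC})=\sum_{P\in\cS}\Var\tr(E_PA^C)$. Summing
Eq.~\eqref{eq:lemT} over all singletons and multiplying by $\mu$, we obtain
\begin{equation}\label{eq:step}
0\leq\mu\,\E\,v(A^{\hat TC})-p\,\mu\,v(A)\leq\frac{4(1-p)}d\|O\|_2^2 .
\end{equation}
Let $W_0=\one$, $W_{i+1}=\hat TC_iW_i$, and $x_i=\mu\,\E\,v(A^{W_i})$. Then
$x_0=V_\Cl(O,\rho)$. Given $W_l$, the variable $f(C_lW_l)$ has mean $\tr(O\rho)$
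and variance $\mu\,v(A^{W_l})$, so $x_l=V_*(O,\rho)$. Applying
Eq.~\eqref{eq:step} to $W_iOW_i^\dag$ and $W_i\rho W_i^\dag$ gives
$0\leq x_{i+1}-px_i\leq4(1-p)\|O\|_2^2/d$. Since $p\geq0$, summing the geometric
series proves Eq.~\eqref{eq:T} with $w=p^l$.

It remains to check Eq.~\eqref{eq:w}. By convexity,
$1-\gamma^k\leq1-2^{-k}\leq2(1-\gamma^k)$. Therefore
\begin{equation}
1-\gamma^k\leq1-p=\frac{d^2(1-\gamma^k)+d(1-2^{-k})}{(d-1)(d+2)}
\leq\frac{d}{d-1}(1-\gamma^k).
\end{equation}
The left inequality gives $p\leq\gamma^k$ and $w\leq\gamma^m$. Multiplying the
right inequality by $\sum_{i<l}p^i\leq\sum_{i<l}\gamma^{ki}$ gives
$1-w\leq d(1-\gamma^m)/(d-1)$. That is, $\gamma^m\leq w+(1-w)/d$, which implies
Eq.~\eqref{eq:w}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:T}]
Theorem~\ref{thm:T} gives $V_*\leq\gamma^mV_\Cl+4\|O\|_2^2/d$. All the upper
bounds on $V_*$ now follow from Theorems~\ref{thm:Cl} and \ref{thm:F}, given that
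$\|O\|_2^2<1$ when $O=\phi-\one/d$.

For the lower bounds we use $V_*\geq wV_\Cl$ and Eq.~\eqref{eq:w}. By
Theorem~\ref{thm:Cl},
\begin{equation}
\gamma^mV_\triangle-V_*\leq(\gamma^m-w)V_\triangle+w\,\frac{[\tr(O\rho)]^2}{d+2}
\leq\frac{4(1-w)+w}{d+2}\|O\|_2^2\leq\frac4d\|O\|_2^2 .
\end{equation}
When $O=\phi-\one/d$, put $h=2^{1-M_2(\phi)}\leq2$. By Theorem~\ref{thm:F},
$V_\Cl(O,\phi)=h-(h+4)/(d+2)$, so
\begin{equation}
\gamma^mh-V_*(O,\phi)\leq(\gamma^m-w)h+w\,\frac{h+4}{d+2}
\leq\frac{4(1-w)}{d+1}+\frac{6w}{d+2}<\frac6d ,
\end{equation}
which completes the proof.
\end{proof}

\end{document}
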